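\documentclass[a4paper]{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ind}{\mathbf{1}}

\title{A sharp threshold for the spectral radius of graphs with independent edges, with an application to correlation between graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fujita, Takahashi, Balardin and Sato proposed to estimate the correlation between the hidden parameters of two samples of graphs by the rank correlation of their spectral radii. The method is meant for graphs whose model is unknown, but their proof covers only Erd\"os-R\'enyi graphs and relies on a formula for the spectral radius. We show that, for graphs with independent edges, no formula is needed. Whatever the edge probabilities and the number of vertices, the event that the spectral radius is at least $t$ goes from unlikely to likely when all the probabilities are multiplied by $1+O(1/t)$. The order $1/t$ is optimal. Now suppose that the parameter raises the logarithm of every edge probability at a rate bounded below, that it has a bounded density, and that the spectral radii tend to infinity. If equal radii are ranked by their multiplicities, the estimator is consistent, and the test has the same local power as Spearman's test on the unobserved parameters. No relation between the number of graphs and their size is required. The results extend to dependent edges that satisfy a Poincar\'e inequality and a monotonicity condition. For directed graphs with independent arcs, they fail for the spectral radius and hold for the largest singular value.
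\end{abstract}

\section{Introduction}
\label{sec:intro}

A brain imaging study yields one graph for each subject and each functional sub-network, and it is natural to ask whether two sub-networks vary together across subjects. Fujita, Takahashi, Balardin and Sato (\cite{FTBS}) gave this question a statistical meaning. Each graph is drawn from a model with a hidden random parameter, and two samples of graphs are correlated when their parameters are. Since the model is usually unknown, they replaced each parameter by the spectral radius $\lambda$ of the graph and computed Spearman's coefficient. They proved consistency for Erd\"os-R\'enyi graphs whose size $n$ is large in terms of the sample size $k$, and they examined four other models by simulation. They closed with two obstacles: there is no general formula for $\lambda$ in terms of the parameters, and little was known about the spectra of directed graphs.

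Much is now known about $\lambda$ in particular models. Its asymptotics have been found for the Erd\"os-R\'enyi graph (\cite{FK}; \cite{KS}; \cite{ADK}) and for classes of inhomogeneous graphs (\cite{BBK1}; \cite{BBK2}). Depending on the model, $\lambda$ is governed by the expected adjacency matrix or by rare vertices of large degree, so these results cannot be applied without knowing the model. One result holds for all independent edges: the fluctuations of $\lambda$ are bounded (\cite{AKV}; see \cite{LMZ} for improvements in the homogeneous case). This does not allow us to rank graphs, because a change in the parameter may move $\lambda$ by much less than one. It may even leave $\lambda$ unchanged (Section~\ref{sec:stars}).

A rank statistic needs something else: the event $\{\lambda\ge t\}$ should have a sharp threshold in the parameter. The classical threshold theorems use symmetry (\cite{FrK}) or give a criterion that must be checked for each property (\cite{Fr}). The work closest to ours in generality concerns other properties. Aldous (\cite{Aldous}) proved concentration of several hitting times on graphs with arbitrary edge rates. Christoph, Morawski and Wigderson (\cite{CMW}) located the emergence of large components in percolation on an arbitrary finite graph. We know of no such result for the spectral radius of the random graph itself.

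Here we prove one. Let $G$ and $G'$ have independent edges with arbitrary probabilities $p_e$ and $p'_e\ge \ee^{\varepsilon}p_e$, where $0<\varepsilon\le1$. Then, with absolute constants,
\[
\Prob(\lambda(G)\ge t)\;\Prob(\lambda(G')<t)\le C\ee^{-c\varepsilon t}\qquad\text{for every } t>0 .
\]
The number of vertices does not appear, and the width $1/t$ cannot be reduced. We deduce that large spectral radii, with ties broken by multiplicity, put the graphs in the order of their parameters (Theorem~\ref{thm:threshold}). For models in which every edge probability grows with the parameter at a relative rate bounded below, this gives an error bound for the estimator of \cite{FTBS} that is uniform over the model, $n$ and $k$ (Theorem~\ref{thm:spearman}).

The proof never locates $\lambda$. We delete edges at random and show that, once a single edge can bring $\lambda$ below $t$, the crossing occurs within time $O(1/t)$. The main tool is a resolvent inequality valid for every graph (Lemma~\ref{lem:walk}). Section~\ref{sec:meth} contains the theorems and their proofs, Section~\ref{sec:models} gives examples and shows optimality, and Section~\ref{sec:directed} treats directed graphs.

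\section{Description of the method}
\label{sec:meth}

Throughout, $c$ and $C$ are positive absolute constants whose values may change from line to line.

\subsection{Graph}

Graphs are simple and have a fixed finite vertex set $V$. We identify a graph $G$ with its edge set and with its adjacency matrix, and we write $z-G$ for $zI-G$ when $z$ is a number. The graph obtained by deleting the edge $e$ is $G-e$. Between matrices or vectors, $\le$ is meant entrywise, while $\preceq$ and $\prec$ refer to quadratic forms. For $z>\lambda(G)$, the resolvent $(z-G)^{-1}=\sum_{j\ge0}z^{-j-1}G^j$ is entrywise nonnegative, increasing in $G$ and decreasing in $z$. A \emph{Perron vector} is a nonnegative unit eigenvector for the largest eigenvalue.

A connected component of $G$ is \emph{leading} if its spectral radius is $\lambda(G)$. The number $m(G)$ of leading components is the multiplicity of $\lambda(G)$. We define the \emph{score}
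\[
S(G)=(\lambda(G),m(G))
\]
and order scores lexicographically. On connected graphs this is the order of the spectral radii. By the Perron-Frobenius theorem, $S(G-e)\le S(G)$, with strict inequality exactly when $e$ lies in a leading component. A leading component has at least $\lambda(G)^2/2$ edges, as one sees from the trace of its square.

Give each pair of vertices an independent exponential clock of mean one, and delete each edge when its clock rings. We write $G_s$ for what remains of $G$ at time $s$. Thus $G_s$ keeps each edge of $G$ independently with probability $\ee^{-s}$.

\subsection{Correlation between graphs}

We say that a random graph $G$ satisfies $(\mathrm P_K)$, where $K\ge1$, if every real function $f$ satisfies
\begin{equation}\tag{$\mathrm P_K$}
\Var f(G)\le K\,\E\sum_{e\in G}\bigl(f(G)-f(G-e)\bigr)^2 .
\end{equation}
The Efron-Stein inequality (\cite[Theorem 3.1]{BLM}) states that a function $f$ of independent variables has $\Var f\le\sum_i\E(f-f_i)^2$, for any $f_i$ that does not depend on the $i$th variable. Hence every graph with independent edges satisfies $(\mathrm P_1)$.

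\begin{theorem}\label{thm:threshold}
Let $G'$ satisfy $(\mathrm P_K)$, let $0<\varepsilon\le1$, and let $G$ be stochastically dominated by $G'_\varepsilon$. Then, for every $t>0$:
\begin{enumerate}
\item[(a)] $\Prob(\lambda(G)\ge t)\,\Prob(\lambda(G')<t)\le C\exp(-c\varepsilon t/\sqrt K)$;
\item[(b)] $\Prob\bigl(S(G')\le S(G),\ \lambda(G)\ge t\bigr)\le C\exp(-c\varepsilon t/\sqrt K)$, whatever the joint law of $G$ and $G'$.
\end{enumerate}
The hypotheses hold with $K=1$ if both graphs have independent edges, with probabilities $p_e$ and $p'_e\ge\ee^\varepsilon p_e$.
\end{theorem}

A \emph{model} is a family of random graphs $G(\theta)$ indexed by an interval. We call it \emph{$K$-admissible} if every $G(\theta)$ satisfies $(\mathrm P_K)$, and $G(\theta)$ is stochastically dominated by $G(\theta')_{\theta'-\theta}$ whenever $\theta<\theta'$. A model with independent edges is $1$-admissible if $p_e(\theta')\ge\ee^{\theta'-\theta}p_e(\theta)$ for all $e$ and all $\theta<\theta'$. The unit rate is a normalization, since ranks are unchanged by an increasing change of parameter.

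\subsubsection{Estimation and testing}

Let $(\Theta^1_i,\Theta^2_i)$, $i=1,\dots,k$, be i.i.d.\ copies of $(\Theta^1,\Theta^2)$, where $k\ge2$. Given the parameters, let the graphs $G^l_i$ be independent, with $G^l_i$ drawn from model $l$ at the parameter $\Theta^l_i$. The two models may differ and may have different vertex sets. If $F_1,F_2$ are the marginal distribution functions, the quantity to be estimated is
\[
\rho=12\,\E[F_1(\Theta^1)F_2(\Theta^2)]-3 .
\]
Let $\hat\rho_\Theta$ be Spearman's coefficient of the hidden parameters. Let $\hat\rho_S$ be that of the scores, with any remaining ties broken uniformly at random, independently in the two samples. If $\Theta^1$ and $\Theta^2$ are independent, the two rankings by score are independent uniform permutations. So the usual null distribution is exact for any model, and the questions are accuracy and power.

\begin{theorem}\label{thm:spearman}
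Suppose that both models are $K$-admissible and that $\Theta^1$ and $\Theta^2$ have densities bounded by $M$. Put
\[
\Delta=\inf_{t>0}\Bigl\{\Prob(\lambda(G^1_1)<t)+\Prob(\lambda(G^2_1)<t)+\frac{(1+M)\sqrt K}{t}\Bigr\}.
\]
\begin{enumerate}
\item[(a)] We have $\E|\hat\rho_S-\hat\rho_\Theta|\le C\Delta$ and $\E|\hat\rho_S-\rho|\le C(\Delta+k^{-1/2})$.
\item[(b)] If $\Theta^1$ and $\Theta^2$ are independent, then $k\,\E(\hat\rho_S-\hat\rho_\Theta)^2\le C\Delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Call a pair $\{i,j\}$ discordant in sample $l$ if the graph with the larger parameter does not have the strictly larger score. Condition on the parameters and apply Theorem~\ref{thm:threshold}(b) with $\varepsilon=\min(1,|\Theta^l_i-\Theta^l_j|)$. For every $t$, the probability of discordance is at most
\[
2\,\Prob(\lambda(G^l_1)<t)+C\ee^{-ct/\sqrt K}+C\,\E\,\ee^{-ct|\Theta^l_i-\Theta^l_j|/\sqrt K}.
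\]
The last expectation is at most $2M\sqrt K/(ct)$, so this probability is at most $C\Delta$.

Let $a$ and $\alpha$ be the vectors of centered ranks of the scores and of the parameters in sample 1. Let $b$ and $\beta$ be those in sample 2. The number of discordant pairs containing $i$ bounds $|a_i-\alpha_i|$. Hence $\E\|a-\alpha\|_1\le Ck^2\Delta$, and likewise for $b-\beta$. With $\nu=\|\alpha\|_2^2=k(k^2-1)/12$,
\[
\hat\rho_S-\hat\rho_\Theta=\nu^{-1}\bigl[(a-\alpha)\cdot b+(b-\beta)\cdot\alpha\bigr].
\]
Centered ranks are at most $k/2$ in absolute value, which gives the first bound in (a). The second follows because $\hat\rho_\Theta$ has bias $O(1/k)$ and variance $O(1/k)$, uniformly over continuous marginals (\cite{Hoeffding}).

Under independence, each of the two products has the form $u\cdot\pi$. Here $u$ has zero sum and entries at most $k$ in absolute value, and $\pi$ is an independent uniform permutation of the centered ranks. Therefore
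\[
\E(u\cdot\pi)^2=\frac{\nu}{k-1}\,\E\|u\|_2^2\le2\nu\,\E\|u\|_1\le C\nu k^2\Delta .
\]
Dividing by $\nu^2$ proves (b).
\end{proof}

\begin{cor}\label{cor:power}
Consider a sequence of such problems with $K$ and $M$ bounded, in which $k\to\infty$ and the spectral radii tend to infinity in probability, at any rates. Then $\hat\rho_S-\rho\to0$ in $L^1$. Suppose also that the laws of the parameter samples are contiguous to those with the same marginals and independent coordinates. Then Spearman's tests of a fixed level based on $\hat\rho_S$ and on $\hat\rho_\Theta$ agree with probability tending to one.
\end{cor}

\begin{proof}
We have $\Delta\to0$, which gives the first claim. Under independence, $\sqrt k\,\hat\rho_\Theta$ is asymptotically standard normal, so the tests agree with probability tending to one by Theorem~\ref{thm:spearman}(b). The graphs are generated from the parameters by the same kernel under both laws. Contiguity therefore extends to the parameters and graphs jointly, and the agreement carries over.
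\end{proof}

\subsection{Proof of the sharp threshold}

Theorem~\ref{thm:threshold} is trivial for $t<100$ if $C$ is large, so from now on $t\ge100$. Fix an integer $m\ge1$ and consider the increasing family
\[
\cA=\{H: S(H)\ge(t,m)\}.
\]
An edge $e$ is \emph{pivotal} for $G$ if $G\in\cA$ and $G-e\notin\cA$. Let $N(G)$ be the number of pivotal edges, and call $G$ \emph{critical} if $N(G)\ge1$. Let $\sigma$ be the first time at which $G_s\notin\cA$. An edge that becomes pivotal stays pivotal until time $\sigma$. Writing $\E_G$ for expectation in the process started at $G$, put
\[
L(G)=\E_G\,\sigma,\qquad \Psi(G)=\E_G\int_0^\sigma N(G_s)L(G_s)\,ds .
\]

We use three standard facts about this finite Markov chain.
\begin{enumerate}
\item[(M1)] Let $T$ be a stopping time and $f\ge0$. If $\sum_{e\in H}(f(H)-f(H-e))\ge a>0$ at all states $H$ visited before $T$, then $\E_GT\le f(G)/a$. This follows from Dynkin's formula.
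\item[(M2)] We have $\E_G\,\sigma^j\le j!\,L(G)^j$. This follows by induction from $\sigma^j=j\int_0^\sigma(\sigma-s)^{j-1}ds$, the Markov property and the monotonicity of $L$.
\item[(M3)] We have $\E_G\int_0^\sigma N(G_s)\,ds\le1$, because the chain leaves $\cA$ at rate $N$.
\end{enumerate}

It is enough to prove the following statement, in which the starting graph is not random.

\begin{prop}\label{prop:life}
There is an absolute constant $C_1\ge1$ such that every critical graph $G$ has $L(G)\le C_1/t$ and $\Psi(G)\le C_1/t^2$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}, given Proposition~\ref{prop:life}]
Start the process at $G'$. For $e\in G'$, let $\sigma_e$ be the exit time of the process started at $G'-e$ with the same clocks. Then $e$ is pivotal exactly during $[\sigma_e,\sigma)$. Let $\tau\le\sigma$ be the first time at which $G'_s$ is critical, with $\tau=0$ if $G'\notin\cA$.

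Let $|\beta|\le\beta_0:=t/(4C_1\sqrt K)$ and $Z(\beta)=\E\,\ee^{\beta\sigma}$. This is finite, since deletions occur at rate at least $t^2/2>\beta_0$ before $\sigma$. We split the variance of $\ee^{\beta\sigma/2}$ by conditioning on $G'$. The Efron-Stein inequality for the clocks bounds the conditional variance. Condition $(\mathrm P_K)$ and Jensen's inequality bound the variance of the conditional mean. Together they give
\begin{align*}
\Var \ee^{\beta\sigma/2}&\le(K+1)\,\E\sum_{e\in G'}\bigl(\ee^{\beta\sigma/2}-\ee^{\beta\sigma_e/2}\bigr)^2\\
&=(K+1)\frac{\beta^2}{2}\,\E\int_\tau^\sigma N(G'_s)\,\ee^{\beta s}\int_0^{\sigma-s}\ee^{\beta r/2}\,dr\,ds .
\end{align*}
For $\tau\le s<\sigma$ we have $|\beta|L(G'_s)\le1$. By (M2), the inner integral then has conditional mean at most $2L(G'_s)$. Thus
\[
\Var \ee^{\beta\sigma/2}\le(K+1)\beta^2J,\qquad J=\E\int_\tau^\sigma \ee^{\beta s}N(G'_s)L(G'_s)\,ds .
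\]
If $\beta\ge0$, we write $\ee^{\beta s}=\ee^{\beta\tau}+\beta\int_\tau^s\ee^{\beta r}dr$ and use the Markov property:
\[
J=\E\Bigl[\ee^{\beta\tau}\Psi(G'_\tau)+\beta\int_\tau^\sigma\ee^{\beta r}\Psi(G'_r)\,dr\Bigr]\le\frac{C_1}{t^2}Z(\beta).
\]
If $\beta<0$, then $J\le C_1t^{-2}\,\E\,\ee^{\beta\tau}$. Given the process up to $\tau$, the mean of $\sigma-\tau$ is at most $1/|\beta|$, so $\E\,\ee^{\beta\tau}\le3Z(\beta)$ by Jensen's inequality. In both cases
\[
Z(\beta)-Z(\beta/2)^2\le a\beta^2Z(\beta),\qquad a=3(K+1)C_1/t^2 .
\]
We now iterate, as in Aida and Stroock (\cite{AS}). Since $a\beta^2\le1/2$, we have $Z(\beta)\le\ee^{2a\beta^2}Z(\beta/2)^2$. Since $Z(2^{-j}\beta)^{2^j}\to\ee^{\beta\E\sigma}$, it follows that $Z(\beta)\le\ee^{2+\beta\E\sigma}$. Hence, for every $s>0$,
\begin{equation}\label{eq:product}
\Prob(G'\notin\cA)\,\Prob(G'_s\in\cA)\le Z(-\beta_0)\,Z(\beta_0)\,\ee^{-\beta_0s}\le\ee^{4-\beta_0s}.
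\end{equation}
Taking $m=1$ and $s=\varepsilon$ proves (a).

For (b), let $\ell=(t_1,m)$ with $t_1\ge t$. A graph of score $\ell$ keeps its score for a time $\varepsilon/2$ with probability at most $\ee^{-\varepsilon t^2/4}$, because no edge of a leading component may be deleted. Therefore
\[
\Prob(S(G)\ge\ell)\le\Prob\bigl(S(G'_{\varepsilon/2})\ge(t_1,m+1)\bigr)+\ee^{-\varepsilon t^2/4}.
\]
Applying \eqref{eq:product} at the level $(t_1,m+1)$ gives
\[
\Prob(S(G)\ge\ell)\,\Prob(S(G')\le\ell)\le q:=C\exp(-c\varepsilon t/\sqrt K).
\]
We may assume that $q<1$ and that some graph has spectral radius at least $t$. Among the scores of such graphs, let $\ell$ be the smallest with $\Prob(S(G')\le\ell)\ge\sqrt q$. Then $\Prob(S(G)\ge\ell)\le\sqrt q$. By minimality, the event $\{S(G')\le S(G)<\ell,\ \lambda(G)\ge t\}$ also has probability at most $\sqrt q$. This proves (b).
\end{proof}

\subsection{Lifetime of a critical graph}

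It remains to prove Proposition~\ref{prop:life}. We start with the inequality for resolvents. It expresses the fact that a walk needs about $t^2$ steps before it repeats many of its edges.

\begin{lemma}\label{lem:walk}
Let $G$ be a graph and $D$ a diagonal matrix with entries in $[0,2]$. Let $z\ge t$ exceed the largest eigenvalue of $G+D$. Put
\[
R=(z-G-D)^{-1},\qquad R_+=(z+1/t-G-D)^{-1},
\]
and let $R_e$ be $R$ with $G$ replaced by $G-e$. Then, entrywise,
\[
\sum_{e\in G}(R-R_e)\ \ge\ \frac{t^2}{8}(R-R_+)-\frac12R .
\]
\end{lemma}

\begin{proof}
Let $A=G+D$ and $A_e=(G-e)+D$, and fix $j\ge1$. The $(u,v)$ entry of $A^j$ is the total weight of the walks of length $j$ from $u$ to $v$, where a step along an edge has weight one and a loop has the weight given by $D$. The same entry of $\sum_e(A^j-A_e^j)$ counts each walk with its weight times its number of distinct edges.

Suppose that a walk traverses each oriented edge $a$ exactly $n_a$ times. For any $\eta\in[0,1]$, its number of distinct edges is at least
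\[
\frac12\sum_a\bigl(1-(1-\eta)^{n_a}\bigr)\ge\frac\eta2\sum_an_a-\frac{\eta^2}2\sum_a\binom{n_a}2 .
\]
Summed over walks, $\sum_an_a$ gives $\sum_{i=1}^jA^{i-1}GA^{j-i}$. This is at least $j(A^j-2A^{j-1})$, because $G\ge A-2I$.

For the second sum, fix $i<i'$ and consider a walk whose $i$th and $i'$th steps are the same oriented edge $x\to y$. The part between these steps goes from $y$ to $x$. Remove the two steps and reverse that part. The result is a walk of length $j-2$ with the same endpoints and the same weight, and for fixed $i,i'$ this map is injective. So $\sum_a\binom{n_a}2$, summed over walks, gives at most $\binom j2A^{j-2}$.

Put $\kappa_j=\min(j,t^2/2)$ and take $\eta=\kappa_j/j$. We obtain
\[
\sum_e(A^j-A_e^j)\ge\frac{\kappa_j}2(A^j-2A^{j-1})-\frac{\kappa_j^2}4A^{j-2},
\]
where the last term is absent for $j=1$. Multiply by $z^{-j-1}$ and sum over $j$. For $j\ge0$, the coefficient of $z^{-j-1}A^j$ on the right is
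\[
\frac{\kappa_j}2-\frac{\kappa_{j+1}}z-\frac{\kappa_{j+2}^2}{4z^2}\ge\frac{\kappa_j}2-\frac{\kappa_j+1}8-\frac{\kappa_j+2}8=\frac{2\kappa_j+1}8-\frac12 .
\]
Its coefficient in $t^2(R-R_+)$ is $t^2\bigl(1-(1+1/(tz))^{-j-1}\bigr)$, which is at most $\min(t^2,j+1)\le2\kappa_j+1$. Since $A^j\ge0$, the lemma follows.
\end{proof}

In Lemmas~\ref{lem:drift}--\ref{lem:overshoot} we assume that $t$ is not an eigenvalue of any graph on $V$, so that $\cA=\{\lambda>t\}$. We remove this assumption at the end. Put $h(G)=\lambda(G)-t$.

Let $G$ be critical, with Perron vector $x$ and a pivotal edge $e=\{u,v\}$. Removing the vertex $u$ leaves a graph of spectral radius at most $\lambda(G-e)<t$. By interlacing, every eigenvalue of $G$ other than the largest is below $t$. Also $t>\lambda(G-e)\ge\lambda(G)-2x_ux_v$. The squares of the numbers $2x_ux_v$ sum to at most $2$ over all pairs, as in \cite{AKV}. Therefore
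\begin{equation}\label{eq:basic}
h(G)\le2x_ux_v\le1,\qquad N(G)\,h(G)^2\le2 .
\end{equation}
Let $T\le\sigma$ be the first time at which $h(G_s)<1/t$. We treat the periods before and after $T$ separately.

\begin{lemma}\label{lem:drift}
If $G$ is critical, then $\E_GT\le64\,h(G)/t$.
\end{lemma}

\begin{proof}
Let $H$ be critical with $h=h(H)\ge1/t$ and Perron vector $x$. For $e\in H$, put $\delta_e=\lambda(H)-\lambda(H-e)$ and let $y$ be a Perron vector of $H-e$. Then
\[
\lambda(H)-\delta_e\le y^\top Hy\le t+h\,(x\cdot y)^2,
\]
so $(x\cdot y)^2\ge1-\delta_e/h$. Take $D=0$ and $z=\lambda(H)+h$ in Lemma~\ref{lem:walk}. We have $x^\top Rx=1/h$ and $x^\top R_ex\ge(x\cdot y)^2/(h+\delta_e)$. Hence $x^\top(R-R_e)x\le2\min(\delta_e,h)/h^2$. Using $1/t\le h\le1$,
\[
\frac2{h^2}\sum_{e\in H}\min(\delta_e,h)\ge\frac{t^2}{8h(1+th)}-\frac1{2h}\ge\frac t{32h^2}.
\]
Now apply (M1) to $f=\max(\lambda-t,0)$.
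\end{proof}

This argument does not reach $\sigma$, since $h$ could shrink many times without becoming negative. To go further we use a Schur complement onto the endpoints of the pivotal edges.

\begin{lemma}\label{lem:schur}
If $G$ is critical, then $L(G)\le C/t$. If also $h(G)<1/t$, then
\[
L(G)\le\frac C{t^2}\log\Bigl(2+\frac{t^2}{N(G)}\Bigr)\qquad\text{and}\qquad\Psi(G)\le\frac C{t^2}.
\]
\end{lemma}

\begin{proof}
Let $P$ be the graph of the $N=N(G)$ pivotal edges of $G$. Let $U$ be the set of their endpoints, $W=V\setminus U$, and $I_U,I_W$ the coordinate projections. For $H\subset G$ we have $t-H_{WW}\succ0$. Define
\[
\Gamma_H=H_{UU}-tI+H_{UW}(t-H_{WW})^{-1}H_{WU},
\]
and let $g(H)$ be its largest eigenvalue. The matrix $\Gamma_H$ has nonnegative off-diagonal entries and increases entrywise with $H$. The Schur complement of $t-H+\gamma I_U$ onto $U$ is $\gamma-\Gamma_H$. Thus $t-H+\gamma I_U\succ0$ exactly when $\gamma>g(H)$, and $H\in\cA$ exactly when $g(H)>0$.

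Averaging $t-(G-e)\succ0$ over $e\in P$ gives $t-G+P/N\succ0$. Since $P\preceq\lambda(P)I_U$ and $\lambda(P)\le\min(N,\sqrt{2N})$,
\begin{equation}\label{eq:gbound}
g(G)\le\min(1,\sqrt{2/N}).
\end{equation}

\emph{A spectral gap.} Fix $H\subset G$ with $H\in\cA$, and write $g=g(H)$. Removing any vertex $u\in U$ from $H$ leaves spectral radius below $t$. So removing row and column $u$ from $\Gamma_H$ leaves a negative definite matrix. By interlacing, the other eigenvalues $\gamma_2,\dots,\gamma_{|U|}$ of $\Gamma_H$ are negative. By Cramer's rule, every diagonal entry of $\Gamma_H^{-1}$ is positive. Taking the trace gives $1/g>\sum_{i\ge2}1/|\gamma_i|$, and hence $\gamma_i<-g$ for all $i\ge2$.

\emph{A potential.} Let $x$ be a Perron vector of $\Gamma_H$, extended by zero to $V$. For $H'\subset H$ put
\[
Q(H')=x^\top(t-H'+2gI_U)^{-1}x=x^\top(2g-\Gamma_{H'})^{-1}x\ \le\ Q(H)=1/g .
\]
Suppose that $g(H')=ag$ with $0<a\le1$, and let $y$ be a Perron vector of $\Gamma_{H'}$. The gap gives $ag\le y^\top\Gamma_Hy\le g\,(2(x\cdot y)^2-1)$. Therefore
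\begin{equation}\label{eq:Qlow}
Q(H')\ge\frac{(x\cdot y)^2}{(2-a)g}\ge\frac{1+a}{2(2-a)g}\ge\frac1{4g}.
\end{equation}
Let $Q_+$ be defined like $Q$, with $t+1/t$ in place of $t$ in the first expression. Lemma~\ref{lem:walk} with $z=t+2g$ and $D=2gI_W$ gives
\begin{equation}\label{eq:Qdrift}
\sum_{e\in H'}\bigl(Q(H')-Q(H'-e)\bigr)\ge\frac{t^2}8\bigl(Q(H')-Q_+(H')\bigr)-\frac12Q(H').
\end{equation}

\emph{The first bound.} An eigenvalue $r$ of $R$ corresponds to the eigenvalue $r^2/(t+r)$ of $R-R_+$, and this function of $r>0$ is convex. By Jensen's inequality, $Q-Q_+\ge Q^2/(t+Q)$. For $H'\in\cA$, \eqref{eq:Qlow} shows that the right side of \eqref{eq:Qdrift} is at least
\[
Q\Bigl(\frac{t^2}{8(1+4gt)}-\frac12\Bigr)\ge\frac{t^2}{64g(1+4gt)} .
\]
By (M1),
\begin{equation}\label{eq:Lg}
L(H)\le64\,\bigl(1+4t\,g(H)\bigr)/t^2 .
\end{equation}
With \eqref{eq:gbound}, this gives $L(G)\le C/t$.

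\emph{The second bound.} Assume $h(G)<1/t$. Then $t+1/t-H'+2gI_U\succeq2gI_U$. Since $x$ is supported on $U$, the formula $x^\top B^{-1}x=\max_y(2x\cdot y-y^\top By)$ for $B\succ0$ gives $Q_+(H')\le1/(2g)$. As long as $g(H')>3g/4$, \eqref{eq:Qlow} gives $Q(H')\ge7/(10g)$, so the right side of \eqref{eq:Qdrift} is at least $t^2/(80g)$. By (M1), the process started at $H$ reaches a graph with $g(H')\le3g/4$ in mean time at most $80/t^2$.

Start from $H=G$ and repeat this, each time taking $H$ to be the current graph and keeping $U$ fixed. After at most $C\log(2+t\,g(G))$ rounds, the current graph $H$ has $g(H)\le1/t$. By \eqref{eq:Lg}, the remaining mean time is at most $320/t^2$. The second bound now follows from \eqref{eq:gbound}.

\emph{The third bound.} Put $a_j=Ct^{-2}\log(2+t^2/j)$. By the second bound, $L(G_s)\le a_j$ whenever $N(G_s)\ge j$. By the strong Markov property, the mean time spent with $N(G_s)\ge j$ is also at most $a_j$. Write $N=\sum_{j\ge1}\ind\{N\ge j\}$, and use (M3) for the terms with $j>t^2$. This gives
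\[
\Psi(G)\le\sum_{j\le t^2}a_j^2+\frac C{t^2}\le\frac C{t^2}.\qedhere
\]
\end{proof}

For the period before $T$, inequality \eqref{eq:basic} and Lemma~\ref{lem:drift} alone would lose a factor $\log t$. We avoid this loss by showing that the Perron vectors of the process are likely to be dominated by a single vector of bounded norm. The proof moves the spectral parameter along with the deletions. This device is familiar as the method of characteristics in random matrix theory; see \cite{HK} for a recent use with Erd\"os-R\'enyi graphs.

\begin{lemma}\label{lem:overshoot}
If $G$ is critical, then $\Phi(G):=\E_G\int_0^TN(G_s)\,h(G_s)\,ds\le C/t$.
\end{lemma}

\begin{proof}
We have $\Phi(G)=0$ if $h(G)<1/t$. Let $\Phi^*$ be the maximum of $\Phi$ over the finitely many critical graphs. Let $G$ be critical with $h=h(G)\ge1/t$ and Perron vector $x$, and write $\lambda=\lambda(G)$. Let $u$ be an endpoint of a pivotal edge, so that $x_u>0$. Let $B_s$ be $G_s$ with the vertex $u$ removed, and let $b$ be the indicator vector of the neighbors of $u$ in $G$. Then $\lambda(B_s)<t$, and the eigenvector equation gives
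\begin{equation}\label{eq:norm}
x_u^2\bigl(1+\|(\lambda-B_0)^{-1}b\|^2\bigr)=1 .
\end{equation}
Put $r=h/(16t)$.

\emph{Step 1: the coordinate at $u$ stays bounded.} Let $\lambda_i$ and $x^{(i)}$, $i\ge2$, be the other eigenvalues and orthonormal eigenvectors of $G$. The $(u,u)$ entry of $(t-G)^{-1}$ is $\det(t-B_0)/\det(t-G)<0$. Hence
\[
\sum_{i\ge2}\frac{(x^{(i)}_u)^2}{t-\lambda_i}<\frac{x_u^2}h .
\]
If $H\subset G$ lies in $\cA$ and has Perron vector $y$, it follows that
\[
\frac{y_u^2}{2h}\le\bigl[(t+2h-H)^{-1}\bigr]_{uu}\le\bigl[(t+2h-G)^{-1}\bigr]_{uu}\le\frac{2x_u^2}h .
\]
Thus $y_u\le2x_u$.

\emph{Step 2: a dominating vector.} Define the random vector $X$ by $X_u=2x_u$ and, off $u$, by
\[
X=2x_u\,(t+1/t-B_r)^{-1}b .
\]
Suppose that $H\subset G_r$ and $h(H)\ge1/t$. By Step 1, the eigenvector equation and the monotonicity of resolvents, the Perron vector of $H$ is at most $X$ entrywise.

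To bound $\|X\|$, put $z(s)=t+1/t+t(r-s)/32$ for $0\le s\le r$. Let $R=(z(s)-B_s)^{-1}$ and $Y(s)=\E\,b^\top R^2b$. Entrywise, $R^2-R_e^2\ge(R-R_e)R$. Lemma~\ref{lem:walk} and the identity $R-R_+=R_+R/t$ therefore give
\[
\sum_{e\in B_s}b^\top(R^2-R_e^2)b\ \ge\ \frac t8\,b^\top R_+R^2b-\frac12\,b^\top R^2b\ \ge\ \frac t{16}\,b^\top R^3b-\frac12\,b^\top R^2b .
\]
The last step holds because $R_+$ and $R$ commute, and $R_+\succeq R/2$ since $z(s)-B_s\succeq I/t$. The motion of $z(s)$ contributes exactly $(t/16)\,\E\,b^\top R^3b$ to $Y'(s)$. Hence $Y'\le Y/2$, and $Y(r)\le2Y(0)$.

Since $z(0)\ge t+h/512$, every eigenvalue $\mu$ of $B_0$ satisfies $z(0)-\mu\ge(\lambda-\mu)/512$. So $Y(0)\le2^{18}\|(\lambda-B_0)^{-1}b\|^2$. By \eqref{eq:norm},
\[
\E\|X\|^2=4x_u^2\,(1+Y(r))\le2^{21}.
\]

\emph{Step 3: a good event.} The nonnegative variable $\lambda-x^\top G_rx$ has mean at most $\lambda r\le h/8$. By Markov's inequality, applied to it and to $\|X\|^2$, the event
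\[
\mathcal G=\{h(G_r)\ge h/2,\ \|X\|^2\le2^{23}\}
\]
has probability at least $1/2$.

Condition on $G_r$. For a pair $e=\{v,v'\}$ put $w_e=2X_vX_{v'}$. By \eqref{eq:basic} and Step 2, if $e$ is pivotal at a time $s\in[r,T)$, then $h(G_s)\le w_e$. By Lemma~\ref{lem:drift}, the mean time spent with $1/t\le h(G_s)\le w_e$ is at most $64w_e/t$. Therefore, on $\mathcal G$,
\[
\Phi(G_r)\le\frac{64}t\sum_ew_e^2\le\frac{128\,\|X\|^4}t\le\frac Ct .
\]

\emph{Step 4: restarting.} Let $T'$ be the minimum of $r$ and the first time at which $h(G_s)<h/2$. Before $T'$, \eqref{eq:basic} gives $N(G_s)h(G_s)\le4/h$. On $\mathcal G$ we have $T'=r$. By the strong Markov property,
\[
\Phi(G)\le\frac{4r}h+\E\,\Phi(G_{T'})\le\frac Ct+\frac12\Phi^* .
\]
Taking the maximum over $G$ gives $\Phi^*\le2C/t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:life}]
Suppose first that $t$ is not an eigenvalue of any graph on $V$. The bound on $L$ is in Lemma~\ref{lem:schur}. Let $d_e$ be the length of time for which $e$ is pivotal. Since this period is an interval ending at $\sigma$,
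\[
\sum_ed_e^2=2\int_0^\sigma N(G_s)(\sigma-s)\,ds,\qquad\text{so}\qquad\E_G\sum_ed_e^2=2\Psi(G).
\]
Write $d_e=d_e'+d_e''$ for the parts before and after $T$. The same identity with $T$ in place of $\sigma$, together with Lemma~\ref{lem:drift}, gives $\E_G\sum_e(d_e')^2\le128\,\Phi(G)/t$. Also $\E_G\sum_e(d_e'')^2=2\,\E_G\Psi(G_T)$. By Lemmas~\ref{lem:schur} and~\ref{lem:overshoot},
\[
\Psi(G)\le128\,\Phi(G)/t+2\,\E_G\Psi(G_T)\le C/t^2 .
\]

Now let $t$ and $m$ be arbitrary. Choose $t'>t$ that is not an eigenvalue of any graph on $V$, and such that no spectral radius lies in $(t,t']$. Let $N',L',\Psi'$ refer to the family $\{\lambda>t'\}=\{\lambda>t\}\subset\cA$, for which the proposition has been proved.

If $H$ is critical and $\lambda(H)=t$, then $m(H)=m$ and every edge of a leading component is pivotal. So $N(H)\ge t^2/2$, and $L(H)\le2/t^2$. If $H$ is critical and $\lambda(H)>t$, then its pivotal edges are also pivotal for $\{\lambda>t'\}$. So $1\le N(H)\le N'(H)$, and $L(H)\le L'(H)+2/t^2$. By (M3), every critical $G$ has $\Psi(G)\le\Psi'(G)+2/t^2$. This proves the proposition, and with it Theorems~\ref{thm:threshold} and~\ref{thm:spearman}.
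\end{proof}

\section{Random graph models}
\label{sec:models}

\subsection{Graphs with independent edges}

For any weights $w_e\ge0$, the model $p_e(\theta)=\ee^\theta w_e$ is $1$-admissible on any interval where these numbers are at most one. This includes percolation on an arbitrary graph. It also includes stochastic block models, Chung-Lu graphs and latent position graphs with fixed positions, when the parameter scales the edge probabilities. The edges need not respond in the same way. For example, suppose that each log-odds increases with $\theta$ at rate at least one, and that all $p_e\le1-a$. Then $(\log p_e)'\ge a$, and the model is $1$-admissible in the parameter $a\theta$.

Even the Erd\"os-R\'enyi case goes beyond \cite{FTBS}. Take $p=\ee^\theta/n$ with $\theta$ in a bounded interval. Then $\lambda\sim\sqrt{\log n/\log\log n}$ for every $\theta$ (\cite{KS}), so the leading term carries no information about the parameter. Corollary~\ref{cor:power} still applies, however fast $k$ grows with $n$.

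\subsection{Exponential random graph}

Exponential random graphs have dependent edges and are used to model brain networks (\cite{SHL}). Give a graph $H$ on $n$ vertices probability proportional to
\[
\exp\bigl(\xi\,|H|+\gamma\,\mathrm{tri}(H)/n\bigr),
\]
where $\mathrm{tri}(H)$ is the number of triangles, $0\le\gamma<2$ is fixed, and $\xi\le\xi_0$. We check that this model is $K$-admissible with $K=(1-\gamma/2)^{-1}$, in the parameter $\theta=\xi/(1+\ee^{\xi_0+2})$.

Given the other edges $H$, the edge $e$ is present with probability $q_e(H)$. Its log-odds are $\xi+\gamma j/n$, where $j$ is the number of common neighbors of the endpoints of $e$. Changing one edge changes fewer than $2n$ of the numbers $q_e$, each by at most $\gamma/(4n)$. By path coupling, the Glauber dynamics contracts the Hamming distance by the factor $1-(1-\gamma/2)/\binom n2$. A contraction factor $1-\delta$ implies a spectral gap of at least $\delta$ (\cite[Theorem 13.1]{LP}). Thus $\Var f$ is at most $K$ times the sum over $e$ of the mean conditional variance of $f$ given the other edges, and $(\mathrm P_K)$ follows.

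Next, $q_e(H)$ increases with $H$, and $\partial_\theta\log q_e\ge1$. Let $G'$ have parameter $\theta+\varepsilon$ and conditional probabilities $q'_e$. Given that the other edges of $G'_\varepsilon$ form $H'$, the edge $e$ belongs to $G'_\varepsilon$ with probability at least $\ee^{-\varepsilon}q_e'(H')$. This is at least $q_e(H)$ for every $H\subset H'$. For laws of full support, this comparison of conditional probabilities implies stochastic domination, by Holley's theorem (\cite[Theorem 4.8]{GHM}).

\subsection{Random stars}
\label{sec:stars}

\emph{The width $1/t$ is optimal.} Let $t\to\infty$ through the integers. Let $G$ and $G'$ be independent random subgraphs of a star with $2t^2$ edges, with edge probabilities $1/2$ and $\ee^\varepsilon/2$, where $\varepsilon t\to0$. The $\chi^2$ divergence between their laws is
\[
\bigl(1+(\ee^\varepsilon-1)^2\bigr)^{2t^2}-1\to0 .
\]
Since $\lambda^2$ is the number of edges, the product in Theorem~\ref{thm:threshold}(a) tends to $1/4$. Moreover $\lambda(G)\ge t/2$ with probability tending to one, while no statistic ranks $G'$ strictly above $G$ with probability more than $1/2+o(1)$.

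\emph{The multiplicity is needed.} Take $d4^d$ disjoint stars with $d$ edges each, and keep each edge with probability $p\in[1/4,1/2]$. With probability at least $1-\ee^{-d}$, some star is intact, and then $\lambda=\sqrt d$ whatever the value of $p$. So the spectral radius alone can be large and still carry almost no information. By Theorem~\ref{thm:threshold}(b), exact ties are essentially the only way in which large radii fail to separate two fixed parameter values in an admissible model with bounded $K$. Such ties are visible in the data.

\section{Application to directed graphs}
\label{sec:directed}

A directed graph also has a real leading eigenvalue, its Perron root, so one could try the same method. Even with independent arcs, it can fail.

Take vertices $u,v,w_1,\dots,w_d$ with the arcs $u\to v$, $v\to w_i$ and $w_i\to u$, where $d=j^4$. Add a disjoint complete directed graph on $j$ vertices. Let $G$ and $G'$ be independent, and let them keep each arc with probabilities $1/4$ and $1/2$, respectively. As $j\to\infty$, the complete part makes both Perron roots tend to infinity in probability, but it contributes at most $j$. The other part has Perron root zero if $u\to v$ is absent. If this arc is present, its Perron root is the cube root of the number of directed triangles, which is of order $j^{4/3}$. With probability $1/8$ the arc belongs to $G$ and not to $G'$. Hence the Perron root puts the two graphs in the wrong order with probability at least $1/8-o(1)$.

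The largest singular value does not have this defect.

\begin{cor}
For directed graphs with independent arcs whose probabilities satisfy the conditions stated above for independent edges, Theorems~\ref{thm:threshold} and~\ref{thm:spearman} and Corollary~\ref{cor:power} hold with $K=1$. Here $\lambda$ is replaced by the largest singular value of the adjacency matrix, and $m$ by its multiplicity.
\end{cor}

\begin{proof}
Replace each vertex $v$ by two vertices $v^{\rm out}$ and $v^{\rm in}$, and each arc $u\to v$ by the edge $\{u^{\rm out},v^{\rm in}\}$. The resulting undirected graph has independent edges. Its positive eigenvalues are the nonzero singular values of the directed graph, with the same multiplicities.
\end{proof}

\section{Final remarks}

In an admissible model, the estimator of \cite{FTBS} can be justified without knowing how the spectral radius depends on the parameter. Beyond bounds on $K$ and on the density of the parameter, the only requirement is that the spectral radii be large, and they are observed.

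We do not claim that the spectral radius is the most precise feature in these models. With independent edges, the number of edges also orders the parameters. The authors of \cite{FTBS} preferred the spectral radius partly because it responds in models where that number is constant, and our theorems show that the choice is safe across the admissible class. The constants have not been optimized and are too large for numerical use at small $t$.

Admissibility requires the probability of every possible edge to grow with the parameter. The theorems therefore do not cover models in which the parameter rearranges a fixed number of edges, such as the Watts-Strogatz and Barab\'asi-Albert graphs. It would be interesting to treat a parameter that acts on only some of the edges. We expect that, when the parameter has a sufficient effect, $t$ should then be replaced by the part of the Rayleigh quotient carried by those edges, but we have not proved this.

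\end{document}
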